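\documentclass[preprint,12pt]{elsarticle}
\usepackage[left=1in,top=1in,right=1in,bottom=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Sharp converses for the robust width characterization\\ of the Lasso and the Dantzig selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang showed that the robust width property of Cahill and Mixon is equivalent, up to constants, to a uniform error bound for the Lasso and the Dantzig selector. The constants in the two directions do not match: for $k$-sparse vectors, going from the property to the bound and back loses a factor of order $\sqrt{k}$. We extend the bound to arbitrary noise and obtain an equivalence with dimension-free constants in every compressed sensing space. For the original bound we prove the optimal converse, whose loss in the sparse case is of order $k^{1/4}$. We then show that most of this loss is caused by a few directions. If $r$ columns of the sensing matrix may be deleted, the worst-case loss has the exact order $(\sqrt{k/(r+1)}+\log k)^{1/2}$, and $r$ arbitrary additional measurements do no better.
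\end{abstract}

\begin{keyword}robust width property; compressed sensing; Lasso; Dantzig selector; restricted invertibility
\end{keyword}
\end{frontmatter}

\section{Introduction}
A basic problem in compressed sensing is to describe the operators $\Phi$ for which a structured signal $x^\natural$ can be recovered, stably and robustly, from data $y=\Phi x^\natural+\omega$. Cahill and Mixon \cite{CM} solved it for the minimization of a structure-promoting norm $\|\cdot\|_\sharp$ under the constraint $\|\Phi x-y\|_2\leq\epsilon$. Their answer is the $(\rho,\alpha)$-robust width property, and their equivalence loses only absolute constants. Zhang \cite{Zhang} considered the Lasso model
\begin{equation}\label{Lasso}
\min \frac12\|\Phi x-y\|_2^2+\lambda\|x\|_\sharp \tag{$P_\lambda$}
\end{equation}
and the Dantzig selector model
\begin{equation}\label{Dant}
\min \|x\|_\sharp\quad\textrm{subject to}\quad \|\Phi^T(\Phi x-y)\|_\diamond\leq\lambda, \tag{$R_\lambda$}
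\end{equation}
where $\|\cdot\|_\diamond$ is the dual norm. He proved that robust width with small enough $\rho$ implies, for every solution $x^*$ and every structured vector $a$,
\begin{equation}\label{bound}
\|x^*-x^\natural\|_2\leq C_0\|x^\natural-a\|_\sharp+C_1\lambda
\qquad\textrm{whenever }\|\Phi^T\omega\|_\diamond\leq\kappa\lambda,
\end{equation}
with $C_0\asymp\rho$ and $C_1\asymp 1/(\alpha^2\rho)$. Conversely, he deduced robust width from \eqref{bound} with $\rho=2C_0$ and $\alpha=\kappa/(2\tau C_1)$, where $\tau=\max_{\|x\|_\sharp\leq1}\|\Phi x\|_2$. These two implications are far from inverse to each other. For $k$-sparse vectors and normalized columns, the parameters $\rho\asymp k^{-1/2}$ and $\alpha\asymp1$ give the usual orders $C_0\asymp k^{-1/2}$ and $C_1\asymp k^{1/2}$, from which the converse returns only $\alpha\asymp k^{-1/2}$.

In this paper we close the gap. Theorem \ref{thm1} extends \eqref{bound} to all noise vectors, keeping Zhang's Lasso constants, and shows that the extended bound is equivalent to robust width with dimension-free constants. Theorem \ref{thm2} gives the optimal converse to \eqref{bound} itself. It does not involve $\tau$, it holds even for $\kappa=0$, and in the example above it returns $\alpha\asymp k^{-1/4}$. The theorem also gives a better $\alpha$ away from a subspace of small dimension. In the sparse case, Theorems \ref{thm3} and \ref{thm4} show that the best $\alpha$ which can be guaranteed after deleting $r$ columns satisfies
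\begin{equation}\label{law}
\alpha^{-2}\asymp\sqrt{\frac{k}{r+1}}+\log k .
\end{equation}
So deleting $k/\log^2k$ columns, out of any number, reduces the loss to $\sqrt{\log k}$, and deleting more does not help in the worst case.

Other characterizations are known for related problems. Zhou and Yu \cite{ZY} extended \cite{CM} to $\ell_p$ constraints. Petersen and Jung \cite{PJ} characterized sparse recovery by Lasso-type models with an unsquared residual, and Zhao and Li \cite{ZL} studied the Dantzig selector and the Lasso under a condition that carries no constants. Closer to our question, cone invertibility factors \cite{YZ} and sensitivities \cite{GT} give error bounds under weaker assumptions than restricted eigenvalues, and Dobriban and Fan \cite{DF} gave examples separating such conditions. To our knowledge, neither the optimal converse nor \eqref{law} was known.

We use the notation of \cite{CM,Zhang}. The operator $\Phi:\cH\rightarrow\R^M$ is linear, $\cH$ is a finite-dimensional real Hilbert space, and $\cA\subseteq\cH$ is the set of structured vectors. Complex spaces are covered by regarding them as real spaces. We write $G=\Phi^T\Phi$, and $B_\sharp$, $B_\diamond$ for the unit balls of the two norms. The orthogonal projection onto a subspace $E$ is $P_E$. Logarithms are to base $2$, and $\lesssim$ hides an absolute constant.

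\section{Robust width}
We recall the property introduced in \cite{CM}.
\begin{definition}(\cite{CM})
The operator $\Phi$ has the $(\rho,\alpha)$-robust width property over $B_\sharp$ if $\|x\|_2>\rho\|x\|_\sharp$ implies $\|\Phi x\|_2\geq\alpha\|x\|_2$.
\end{definition}
We shall obtain it from inequalities of the form
\begin{equation}\label{additive}
\|x\|_2\leq\rho_0\|x\|_\sharp+A\|\Phi x\|_2\qquad\textrm{for all }x\in\cH .
\end{equation}
Clearly \eqref{additive} implies the $(\rho,\alpha)$-robust width property for every $\rho>\rho_0$, with $\alpha=(1-\rho_0/\rho)/A$. The bound \eqref{bound} corresponds to a different inequality.
\begin{definition}
The operator $\Phi$ has the $(\rho,\beta)$-Gram width property if
$$\|x\|_2\leq\rho\|x\|_\sharp+\beta\|Gx\|_\diamond\qquad\textrm{for all }x\in\cH .$$
\end{definition}
This is a version, for a general norm, of the conditions in \cite{YZ,GT,JN}. To compare the two properties we use the Bernstein widths
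$$m_r=\max_{\dim V=r+1}\ \min_{v\in V,\ \|v\|_2=1}\|v\|_\diamond,\qquad 0\leq r<\dim\cH,$$
where $V$ ranges over subspaces of $\cH$. By duality, $m_0=\max_{\|x\|_\sharp\leq1}\|x\|_2$. For the $\ell_1$-norm on $\R^N$ we have $m_0=1$ and
\begin{equation}\label{bern}
m_r\leq(r+1)^{-1/2},
\end{equation}
because an extreme point of $V\cap[-1,1]^N$ has at least $\dim V$ coordinates of modulus one.

\section{Main results}
We begin with the setting of \cite{CM} and a name for the bound \eqref{bound}.
\begin{definition}(\cite{CM})
The triple $(\cH,\cA,\|\cdot\|_\sharp)$ is a compressed sensing (CS) space with bound $L$ if $0\in\cA$ and, for each $a\in\cA$, each $z\in\cH$ can be written as $z=z_1+z_2$ with
$$\|a+z_1\|_\sharp=\|a\|_\sharp+\|z_1\|_\sharp,\qquad\|z_2\|_\sharp\leq L\|z\|_2 .$$
\end{definition}
For instance, the $k$-sparse vectors of $\R^N$ with the $\ell_1$-norm give a CS space with $L=\sqrt k$.

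\begin{definition}
Let $\kappa\in[0,1]$ and $C_0,C_1>0$. The model \eqref{Lasso} or \eqref{Dant} has the $(C_0,C_1)$-guarantee at level $\kappa$ if \eqref{bound} holds for all $x^\natural\in\cH$, $\omega\in\R^M$, $\lambda>0$, $a\in\cA$ and all solutions $x^*$ with data $y=\Phi x^\natural+\omega$.
\end{definition}

We shall use three standard facts; compare \cite{CM,Zhang}. Put $z=x^*-x^\natural$ and $\sigma=\|x^\natural-a\|_\sharp$. Decomposing $z=z_1+z_2$ as above gives
$$\|x^*\|_\sharp\geq\|a\|_\sharp+\|z_1\|_\sharp-\sigma-\|z_2\|_\sharp\geq\|x^\natural\|_\sharp-2\sigma+\|z\|_\sharp-2\|z_2\|_\sharp,$$
and therefore
\begin{equation}\label{cs}
\|z\|_\sharp\leq2\sigma+2L\|z\|_2+\|x^*\|_\sharp-\|x^\natural\|_\sharp .
\end{equation}
For \eqref{Lasso}, the vector $\lambda^{-1}\Phi^T(\omega-\Phi z)$ is a subgradient of $\|\cdot\|_\sharp$ at $x^*$, so
\begin{equation}\label{kkt}
\lambda\big(\|x^*\|_\sharp-\|x^\natural\|_\sharp\big)\leq\langle\omega,\Phi z\rangle-\|\Phi z\|_2^2 .
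\end{equation}
Subgradients of $\|\cdot\|_\sharp$ lie in $B_\diamond$, so for both models
\begin{equation}\label{feas}
\|\Phi^T(\omega-\Phi z)\|_\diamond\leq\lambda .
\end{equation}

Our first theorem is the dimension-free characterization. We measure how far the noise is from being admissible in \eqref{bound} by
$$d_\lambda(\omega)=\min\{\|\omega-\omega_0\|_2:\ \|\Phi^T\omega_0\|_\diamond\leq\kappa\lambda\}.$$

\begin{theorem}\label{thm1}
Let $(\cH,\cA,\|\cdot\|_\sharp)$ be a CS space with bound $L$, let $\kappa\in[0,1)$, and fix one of the models \eqref{Lasso} and \eqref{Dant}. Consider the following statements.

(a) $\Phi$ has the $(\rho,\alpha)$-robust width property over $B_\sharp$.

(b) For all $x^\natural\in\cH$, $\omega\in\R^M$, $\lambda>0$ and $a\in\cA$, every solution $x^*$ satisfies
$$\|x^*-x^\natural\|_2\leq C_0\|x^\natural-a\|_\sharp+\left(\sqrt{C_1\lambda}+d_\lambda(\omega)\sqrt{\frac{C_0}{8\lambda}}\right)^2 .$$

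If $\rho<\frac{1-\kappa}{2L}$, then (a) implies (b) with
$$C_0=\left(\frac{1-\kappa}{2\rho}-L\right)^{-1},\qquad C_1=\frac{1+\kappa}{\alpha^2\rho}.$$
Conversely, (b) implies (a) with
$$\rho=2C_0,\qquad\alpha=\frac1{\sqrt{8C_0C_1}}.$$
\end{theorem}

\begin{proof}
The proof of $(a)\Rightarrow(b)$ adapts that of \cite{Zhang}. Write $d=d_\lambda(\omega)$, so that
\begin{equation}\label{noise}
\langle\omega,\Phi u\rangle\leq\kappa\lambda\|u\|_\sharp+d\|\Phi u\|_2\qquad\textrm{for all }u\in\cH .
\end{equation}

\textbf{Step 1:} We show that
\begin{equation}\label{cone}
(1-\kappa)\|z\|_\sharp\leq2\sigma+2L\|z\|_2+\frac{d^2}{4\lambda}.
\end{equation}
For \eqref{Lasso}, inequalities \eqref{kkt} and \eqref{noise} and the bound $dt-t^2\leq d^2/4$ give
\begin{equation}\label{excess}
\|x^*\|_\sharp-\|x^\natural\|_\sharp\leq\kappa\|z\|_\sharp+\frac{d^2}{4\lambda},
\end{equation}
and \eqref{cone} follows from \eqref{cs}. For \eqref{Dant}, let $u$ solve \eqref{Lasso} with data $\omega$. Applying \eqref{excess} to the zero signal gives $(1-\kappa)\|u\|_\sharp\leq d^2/(4\lambda)$. By \eqref{feas}, the point $x^\natural+u$ is feasible for \eqref{Dant}, so $\|x^*\|_\sharp-\|x^\natural\|_\sharp\leq\|u\|_\sharp$. Inserting this in \eqref{cs} and multiplying by $1-\kappa$ gives \eqref{cone} again.

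\textbf{Step 2:} We bound the error. If $\|z\|_2\leq\rho\|z\|_\sharp$, then \eqref{cone} yields $\|z\|_2\leq C_0\sigma+C_0d^2/(8\lambda)$, which suffices. Otherwise $\|\Phi z\|_2\geq\alpha\|z\|_2>\alpha\rho\|z\|_\sharp$. By \eqref{feas} and \eqref{noise},
$$\|\Phi z\|_2^2\leq(1+\kappa)\lambda\|z\|_\sharp+d\|\Phi z\|_2\leq\left(\frac{(1+\kappa)\lambda}{\alpha\rho}+d\right)\|\Phi z\|_2 .$$
Hence $\|z\|_2\leq C_1\lambda+d/\alpha$. Since $C_0\geq2\rho$, we have $d/\alpha\leq d\sqrt{C_0C_1/2}$, and this is the cross term of the square in (b).

\textbf{Step 3:} We prove $(b)\Rightarrow(a)$. Given $x$, take $x^\natural=x$, $\omega=-\Phi x$ and $a=0$. Then $x^*=0$ is a solution and $d_\lambda(\omega)\leq\|\Phi x\|_2$ for every $\lambda$. Taking the infimum over $\lambda$ gives
$$\|x\|_2\leq C_0\|x\|_\sharp+\sqrt{2C_0C_1}\,\|\Phi x\|_2,$$
which is of the form \eqref{additive}.
\end{proof}

\begin{remark}
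For the Lasso and $d_\lambda(\omega)=0$, statement (b) is exactly the bound of \cite[Theorem 1]{Zhang}. If $\rho\leq\frac{1-\kappa}{4L}$, then going from (a) to (b) and back returns the $\big(\frac{8\rho}{1-\kappa},\frac{\sqrt{1-\kappa}}{8}\alpha\big)$-robust width property. For the $\ell_1$-Lasso, upper bounds of similar shape with $\|\omega\|_2$ in place of $d_\lambda(\omega)$ are known under the robust null space property \cite{AH}.
\end{remark}

We now turn to the harder question of what \eqref{bound} alone implies. Three lemmas are needed. The first identifies \eqref{bound} with the Gram width property.

\begin{lemma}\label{lem1}
Fix a CS space with bound $L$, a level $\kappa\in[0,1]$ and one of the two models. Put $\theta=1-\kappa$ for \eqref{Lasso} and $\theta=1$ for \eqref{Dant}.

(i) The $(C_0,C_1)$-guarantee implies the $\big(C_0,\frac{C_1}{1+\kappa}\big)$-Gram width property.

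(ii) If $2\rho L<\theta$, the $(\rho,\beta)$-Gram width property implies the guarantee with
$$C_0=\frac{2\rho}{\theta-2\rho L},\qquad C_1=\frac{(1+\kappa)\theta\beta}{\theta-2\rho L}.$$
\end{lemma}
\begin{proof}
(i) Take $x^\natural=x$, $\omega=-\frac{\kappa}{1+\kappa}\Phi x$ and $\lambda>\|Gx\|_\diamond/(1+\kappa)$. Then $\|\Phi^T\omega\|_\diamond\leq\kappa\lambda$ and $\|\Phi^Ty\|_\diamond\leq\lambda$, so $0$ solves both models. Apply \eqref{bound} with $a=0$ and let $\lambda$ decrease to $\|Gx\|_\diamond/(1+\kappa)$.

(ii) We have $\|x^*\|_\sharp-\|x^\natural\|_\sharp\leq(1-\theta)\|z\|_\sharp$, by \eqref{kkt} for the Lasso and by the feasibility of $x^\natural$ for the Dantzig selector. So \eqref{cs} gives $\theta\|z\|_\sharp\leq2\sigma+2L\|z\|_2$, while \eqref{feas} gives $\|Gz\|_\diamond\leq(1+\kappa)\lambda$. Insert both bounds in the Gram width inequality for $z$ and rearrange.
\end{proof}

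The second lemma constructs a function $q$ which controls the constant $A$ of \eqref{additive} one direction at a time. The key point is that the symmetry of $G$ forces $q$ to obey the parallelogram law up to a small error.

\begin{lemma}\label{lem2}
Let $\Phi$ have the $(\rho,\beta)$-Gram width property and put $\eta=\rho\beta$. There is an upper semicontinuous function $q:\cH\rightarrow[0,\infty)$, with $q(tv)=t^2q(v)$ for $t\in\R$, such that for all $u,v,x\in\cH$
\begin{gather}
\langle v,x\rangle\leq\rho\|v\|_2\|x\|_\sharp+\sqrt{q(v)}\,\|\Phi x\|_2,\label{q1}\\
q(v)\leq\beta\|v\|_2\|v\|_\diamond+\eta\|v\|_2^2,\label{q2}\\
|q(u+v)+q(u-v)-2q(u)-2q(v)|\leq6\eta\big(\|u\|_2^2+\|v\|_2^2\big).\label{q3}
\end{gather}
\end{lemma}
\begin{proof}
The compact convex set $\rho B_\diamond+\beta GB_\sharp$ has support function $\rho\|x\|_\sharp+\beta\|Gx\|_\diamond\geq\|x\|_2$, so it contains the Euclidean unit ball. Hence the compact set
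$$D(v)=\{h\in\cH:\ \|h\|_\sharp\leq\beta\|v\|_2,\ \|v-Gh\|_\diamond\leq\rho\|v\|_2\}$$
is nonempty for every $v$. Define
$$q(v)=\eta\|v\|_2^2+\max_{h\in D(v)}\langle h,v\rangle .$$
The map $D$ is locally bounded, has closed graph, and satisfies $D(tv)=tD(v)$. This gives upper semicontinuity and homogeneity, and \eqref{q2} is immediate. For $h\in D(v)$ and $h'\in D(v')$,
\begin{equation}\label{star}
|\langle h,v'\rangle-\langle\Phi h,\Phi h'\rangle|=|\langle h,v'-Gh'\rangle|\leq\eta\|v\|_2\|v'\|_2 .
\end{equation}
Taking $v'=v$ and $h'=h$ gives $q(v)\geq\|\Phi h\|_2^2\geq0$. Then \eqref{q1} follows from the identity $\langle v,x\rangle=\langle v-Gh,x\rangle+\langle\Phi h,\Phi x\rangle$.

Using \eqref{star} twice, we get $|\langle h,v'\rangle-\langle h',v\rangle|\leq2\eta\|v\|_2\|v'\|_2$. Let $h_u$, $h_v$ and $h_\pm$ attain the maxima defining $q(u)$, $q(v)$ and $q(u\pm v)$. It follows that
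$$|\langle h_\pm,u\pm v\rangle-\langle h_u\pm h_v,u\pm v\rangle|\leq2\eta\|u\pm v\|_2\big(\|u\|_2+\|v\|_2\big).$$
The two numbers $\langle h_u\pm h_v,u\pm v\rangle$ add up to $2\langle h_u,u\rangle+2\langle h_v,v\rangle$, and the two right-hand sides add up to at most $4\sqrt2\,\eta(\|u\|_2^2+\|v\|_2^2)$. Since $\eta\|\cdot\|_2^2$ obeys the parallelogram law exactly, \eqref{q3} follows.
\end{proof}

Because $q\geq0$, inequality \eqref{q3} implies
\begin{equation}\label{q4}
q(u\pm v)\leq2q(u)+2q(v)+6\eta\big(\|u\|_2^2+\|v\|_2^2\big).
\end{equation}
The third lemma replaces $q$ by a true quadratic form on a subspace. Its proof combines the dyadic estimate for twisted Hilbert spaces of Enflo, Lindenstrauss and Pisier \cite{ELP} (see also \cite{KP}) with the Gaussian averaging behind Kwapie\'n's theorem \cite{Kw}.

\begin{lemma}\label{lem3}
Let $q$ be as in Lemma \ref{lem2}, and let $F\subseteq\cH$ be a subspace of dimension $n$. There is a self-adjoint operator $K_F$ on $F$ such that
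$$|q(v)-\langle K_Fv,v\rangle|\leq6\eta\lceil\log(n+1)\rceil\,\|v\|_2^2\qquad\textrm{for all }v\in F .$$
\end{lemma}
\begin{proof}
Put $\ell=2\lceil\log(n+1)\rceil$, $p=2^\ell$ and $\delta=3\eta\ell$. If $X$ and $Y$ are independent centered Gaussian vectors, then $X+Y$ and $X-Y$ have the same law, so \eqref{q3} gives
$$|\E q(X+Y)-\E q(X)-\E q(Y)|\leq3\eta\big(\E\|X\|_2^2+\E\|Y\|_2^2\big).$$
Let $g_1,\dots,g_p$ be independent standard normal variables. Halving the sum $\ell$ times and using $\E q(g_iu_i)=q(u_i)$, we obtain for all $u_1,\dots,u_p\in F$
\begin{equation}\label{dyadic}
\Big|\E q\Big(\sum_ig_iu_i\Big)-\sum_iq(u_i)\Big|\leq\delta\sum_i\|u_i\|_2^2 .
\end{equation}

Fix unit vectors $v_1,\dots,v_p\in F$, and let $V\subseteq\R^p$ be the subspace of all vectors $(\langle Kv_i,v_i\rangle)_i$ with $K$ self-adjoint on $F$. If $c\in V^\perp$, then $\sum_ic_iv_iv_i^T=0$. With $c_i^\pm=\max(\pm c_i,0)$, the Gaussian vectors $\sum_ig_i(c_i^+)^{1/2}v_i$ and $\sum_ig_i(c_i^-)^{1/2}v_i$ therefore have the same covariance, and so the same law. By \eqref{dyadic}, $|\sum_ic_iq(v_i)|\leq\delta\|c\|_1$. By duality, the vector $(q(v_i))_i$ lies within $\ell_\infty$-distance $\delta$ of $V$.

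This says that any $p$ of the closed convex sets
$$S_v=\{K=K^T:\ |q(v)-\langle Kv,v\rangle|\leq\delta\},\qquad v\in F,\ \|v\|_2=1,$$
have a common point. They lie in a space of dimension $n(n+1)/2<p$, so by Helly's theorem every finite subfamily has a common point. For an orthonormal basis $(e_i)$ of $F$, the sets belonging to the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i\neq j$, have compact intersection. Hence all the sets $S_v$ have a common point $K_F$.
\end{proof}

We can now state the converse for a general CS space.

\begin{theorem}\label{thm2}
In any CS space, suppose that \eqref{Lasso} or \eqref{Dant} has the $(C_0,C_1)$-guarantee at some level $\kappa\in[0,1]$.

(i) For every $\rho>C_0$, the operator $\Phi$ has the $(\rho,\alpha)$-robust width property with
$$\alpha=\left(1-\frac{C_0}{\rho}\right)\sqrt{\frac{1+\kappa}{(m_0+C_0)\,C_1}} .$$

(ii) For every integer $0\leq r<\dim\cH$ there is a subspace $E$ with $\dim E\leq r$ such that
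$$\dist(x,E)\leq C_0\|x\|_\sharp+A_r\|\Phi x\|_2\qquad\textrm{for all }x\in\cH,$$
where the distance is Euclidean and
$$A_r^2=\frac{C_1}{1+\kappa}\Big(2m_r+104\,C_0\log(r+2)\Big).$$
In particular, the operator $x\mapsto(\Phi x,A_r^{-1}P_Ex)$, which takes at most $r$ additional measurements, has the $\big(2C_0,(2\sqrt2A_r)^{-1}\big)$-robust width property.
\end{theorem}

\begin{proof}
Put $\beta=C_1/(1+\kappa)$ and $\eta=C_0\beta$. By Lemma \ref{lem1}, $\Phi$ has the $(C_0,\beta)$-Gram width property. Let $q$ be given by Lemma \ref{lem2}. By \eqref{q2}, $q\leq\beta(m_0+C_0)$ on the unit sphere. Taking $v=x/\|x\|_2$ in \eqref{q1} gives \eqref{additive} with $\rho_0=C_0$ and $A^2=\beta(m_0+C_0)$, which proves (i).

We prove (ii) in three steps. Set
$$\delta=6\eta\lceil\log(3r+2)\rceil\leq12\eta\log(r+2),\qquad Q=\beta m_r+\eta+\delta .$$
For every subspace $F$ with $\dim F\leq3r+1$, the operator $K_F$ of Lemma \ref{lem3} approximates $q$ within $\delta$ on the unit sphere of $F$.

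\textbf{Step 1:} Each such $K_F$ has at most $r$ eigenvalues greater than $Q$, counted with multiplicity. Indeed, every $(r+1)$-dimensional subspace of $F$ contains a unit vector $v$ with $\|v\|_\diamond\leq m_r$, and \eqref{q2} gives $\langle K_Fv,v\rangle\leq q(v)+\delta\leq Q$.

\textbf{Step 2:} There is a subspace $F$ with $\dim F\leq3r+1$ such that $q\leq Q+3\delta$ on the unit sphere of $F^\perp$. If $\dim\cH\leq3r+1$, take $F=\cH$. Otherwise, by upper semicontinuity, choose an orthonormal system $v_1,\dots,v_{2r+1}$ in $\cH$ which maximizes $\sum_iq(v_i)$. Let $F_1$ be its span. Let $u_1,\dots,u_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $K_{F_1}$. By Step 1 the other $r+1$ eigenvalues are at most $Q$, so
$$\sum_{i=1}^{2r+1}q(v_i)\leq\tr K_{F_1}+(2r+1)\delta\leq\sum_{i=1}^rq(u_i)+(r+1)Q+(3r+1)\delta .$$
Suppose that $F_1^\perp$ contained $r+1$ orthonormal vectors at which $q>Q+3\delta$. Together with $u_1,\dots,u_r$ they would form an orthonormal system with a larger sum, which is impossible. So a maximal orthonormal family of such vectors in $F_1^\perp$ has at most $r$ members. Let $F$ be spanned by $F_1$ and this family.

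\textbf{Step 3:} Let $E$ be the span of the eigenvectors of $K_F$ with eigenvalues greater than $Q$. Then $\dim E\leq r$, and $q\leq Q+\delta$ on the unit sphere of $F\cap E^\perp$. Every $v\in E^\perp$ is the orthogonal sum of a vector in $F\cap E^\perp$ and a vector in $F^\perp$. Hence \eqref{q4} gives
\begin{equation}\label{offE}
q(v)\leq\big(2(Q+3\delta)+6\eta\big)\|v\|_2^2=(2\beta m_r+8\eta+8\delta)\|v\|_2^2\leq A_r^2\|v\|_2^2,\qquad v\in E^\perp .
\end{equation}
Maximizing the left side of \eqref{q1} over unit vectors $v\in E^\perp$ proves the bound on $\dist(x,E)$. The last assertion follows from $\|x\|_2\leq\dist(x,E)+\|P_Ex\|_2$ and \eqref{additive}.
\end{proof}

\begin{remark}
Part (i) always improves on the converse in \cite{Zhang}. Take $\rho=2C_0$ and assume $2C_0<m_0$, since otherwise the robust width property is vacuous. The Gram width inequality at a vector with $\|x\|_\sharp=1$ and $\|x\|_2=m_0$ gives $m_0\leq C_0+\beta\tau^2$. Thus $m_0+C_0\leq3(m_0-C_0)\leq3\beta\tau^2$, and
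$$\alpha\geq\frac{1+\kappa}{2\sqrt3\,\tau C_1}>\frac{\kappa}{2\tau C_1}.$$
\end{remark}

\begin{remark}
Part (i) is optimal in every CS space. Let $P$ be the orthogonal projection onto the span of a unit vector $v$ with $\|v\|_\sharp=1/m_0$. Given $\epsilon>\sqrt{(1+\kappa)/(m_0C_1)}$, choose $\Phi$ with $G^{-1}=\epsilon^{-2}P+t(I-P)$. For small $t>0$ and all $z$,
$$\|z\|_2\leq\frac{\|Gz\|_\diamond}{\epsilon^2m_0}+t\|Gz\|_2\leq\frac{C_1}{1+\kappa}\|Gz\|_\diamond .$$
By \eqref{feas}, both models have the $(C_0,C_1)$-guarantee for every $C_0$. But $\|\Phi v\|_2=\epsilon$, so robust width with any $\rho<m_0$ forces $\alpha\leq\epsilon$. The value in (i) is thus best possible up to an absolute factor when $2C_0\leq\rho<m_0$, and this factor tends to one as $C_0/\rho\rightarrow0$.
\end{remark}

For sparse vectors, the exceptional subspace can be taken to be a coordinate subspace. The passage to coordinates is a factorization argument of the kind used by Bourgain and Tzafriri \cite{BT} for restricted invertibility. It relies on the little Grothendieck theorem (see \cite[Section 5]{Pisier}): for a linear map $U$ from $\R^N$ to a Hilbert space and finitely many $w_j\in\R^N$,
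\begin{equation}\label{groth}
\sum_j\|Uw_j\|_2^2\leq\frac\pi2\Big(\max_{\|w\|_\infty\leq1}\|Uw\|_2^2\Big)\max_i\sum_jw_j(i)^2 .
\end{equation}

\begin{theorem}\label{thm3}
Let $\cH=\R^N$ and $\|\cdot\|_\sharp=\|\cdot\|_1$. Suppose that \eqref{Lasso} or \eqref{Dant} has the $(C_0,C_1)$-guarantee at some level $\kappa\in[0,1]$, with $C_0\leq1/2$. Then for every integer $r\geq0$ there is a set $T$ of at most $r$ indices such that
$$\|x_{T^c}\|_2\leq C_0\|x\|_1+A\|\Phi x\|_2\quad\textrm{for all }x\in\R^N,\qquad\textrm{where }\ A^2\lesssim C_1\left(\frac1{\sqrt{r+1}}+C_0\log\frac1{C_0}\right).$$
In particular, deleting the columns in $T$ leaves a matrix with the $\big(2C_0,\frac1{2A}\big)$-robust width property.
\end{theorem}

\begin{proof}
We may assume $r\leq C_0^{-2}$, since the assertion for $r=\lfloor C_0^{-2}\rfloor$ implies it for all larger $r$. We may also assume $r<N$. Keep $\beta,\eta,\delta,q$ and $E$ from the proof of Theorem \ref{thm2}, and put
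$$\Gamma=\frac{\beta}{\sqrt{r+1}}+\eta\log(r+2)\leq C_1\left(\frac1{\sqrt{r+1}}+3C_0\log\frac1{C_0}\right).$$
By \eqref{q1}, it suffices to find $T$ such that $q(v)\lesssim\Gamma\|v\|_2^2$ for all $v$ vanishing on $T$.

\textbf{Step 1:} We pass from $q$ to a linear map. By \eqref{bern} and \eqref{offE}, $q(v)\lesssim\Gamma\|v\|_2^2$ on $E^\perp$. By Lemma \ref{lem3},
$$0\leq q(u)\leq\langle(K_E+\delta I)u,u\rangle\leq q(u)+2\delta\|u\|_2^2\qquad\textrm{for }u\in E .$$
Put $W=(K_E+\delta I)^{1/2}P_E$. Apply \eqref{q4} to $v=P_Ev+P_{E^\perp}v$ and to $P_Ev=v-P_{E^\perp}v$. Since $\eta,\delta\lesssim\Gamma$, we get for all $v\in\R^N$
\begin{equation}\label{qW}
q(v)\lesssim\|Wv\|_2^2+\Gamma\|v\|_2^2,\qquad\|Wv\|_2^2\lesssim q(v)+\Gamma\|v\|_2^2 .
\end{equation}
The second inequality, \eqref{q2} and $\beta\leq\Gamma\sqrt{r+1}$ yield
\begin{equation}\label{Wbound}
\|Wv\|_2^2\lesssim\Gamma\big(\|v\|_2^2+(r+1)\|v\|_\infty^2\big).
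\end{equation}

\textbf{Step 2:} We select the coordinates. Let $Z=\sum_jv_jv_j^T$ be any positive semidefinite matrix, and put $s_i=\sqrt{Z_{ii}}$. Apply \eqref{groth} with $U=W\diag(s)$ and $w_j(i)=v_j(i)/s_i$, where $0/0=0$. In view of \eqref{Wbound}, this gives
$$\tr(WZW^T)\leq c\,\Gamma\Big(\tr Z+(r+1)\max_iZ_{ii}\Big)$$
with an absolute constant $c$. Write $\max_iZ_{ii}$ as the maximum of $\sum_i\mu_iZ_{ii}$ over probability vectors $\mu$. The minimax theorem, applied to these $\mu$ and to the matrices $Z$ of trace one, provides a single $\mu$ that works for all $Z$. In particular,
$$\|Wv\|_2^2\leq c\,\Gamma\sum_i\big(1+(r+1)\mu_i\big)v(i)^2\qquad\textrm{for all }v\in\R^N .$$
The set $T=\{i:\mu_i>1/(r+1)\}$ has at most $r$ elements. If $v$ vanishes on $T$, then $\|Wv\|_2^2\leq2c\,\Gamma\|v\|_2^2$, and the first inequality in \eqref{qW} finishes the proof.
\end{proof}

Our last theorem shows that both terms in Theorem \ref{thm3} are necessary. It concerns all subspaces of codimension at most $r$, so it applies to deleting $r$ columns and also to adding $r$ arbitrary measurements.

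\begin{theorem}\label{thm4}
Let $0<\rho\leq1/2$, $\beta>0$ and $\Lambda=\log(1/\rho)$, and let $r\geq0$ be an integer. There are $N$ and a matrix $\Phi$ with the $(\rho,\beta)$-Gram width property for the $\ell_1$-norm on $\R^N$ such that every subspace of codimension at most $r$ contains a vector $x$ with
$$\|x\|_2=1,\qquad\|x\|_1\leq\frac{12}{\rho\Lambda},\qquad\|\Phi x\|_2^{-2}\geq\frac\beta8\left(\frac1{\sqrt{r+1}}+\rho\Lambda\right).$$
\end{theorem}

\begin{proof}
By rescaling $\Phi$ we may assume $\beta=2/\rho$. The last inequality then follows once $\|\Phi x\|_2^{-2}$ is at least half of the larger of the numbers $1/(\rho\sqrt{r+1})$ and $\Lambda$.

\textbf{Step 1:} Suppose that $1/(\rho\sqrt{r+1})\geq\Lambda$. Here a diagonal example, as in \cite{DF}, suffices. Take $N\geq r+1$, and let $G$ be diagonal with its first $r+1$ entries equal to $\rho\sqrt{r+1}$ and the others equal to $1$. Estimating the two groups of coordinates separately gives
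$$\|x\|_2\leq\rho^{-1}\|Gx\|_\infty+\sqrt{\|x\|_1\|Gx\|_\infty}\leq\rho\|x\|_1+\beta\|Gx\|_\infty .$$
Every subspace of codimension at most $r$ contains a unit vector $x$ supported on the first $r+1$ coordinates. It satisfies $\|x\|_1\leq\sqrt{r+1}\leq1/(\rho\Lambda)$ and $\|\Phi x\|_2^{-2}=1/(\rho\sqrt{r+1})$.

\textbf{Step 2:} For the remaining case put $n=\lceil\Lambda/2\rceil$. We first build one block. Its coordinates are divided into groups $I_0,\dots,I_{n-1}$ with $|I_l|=8^l$. Let $P$ be the orthogonal projection onto the vectors that are constant on each group. For $0\leq l<n$ put
$$s_l=2^{-l}\sum_{i\in I_l}x_i,\qquad\Delta_l=s_l-s_{l+1},$$
with the conventions $s_n=0$ and $\Delta_{-1}=0$. Define $\Phi_0x=(\Delta_0,\dots,\Delta_{n-1},\,x-Px)$ and $G_0=\Phi_0^T\Phi_0$. We claim that
\begin{equation}\label{mult}
\|x\|_2^2\leq8\|x\|_1\|G_0x\|_\infty\qquad\textrm{for all }x .
\end{equation}
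Let $t=\|G_0x\|_\infty$. For $i\in I_l$ we have
$$(G_0x)_i=2^{-l}(\Delta_l-\Delta_{l-1})+(x-Px)_i .$$
Averaging over $I_l$ gives $|\Delta_l-\Delta_{l-1}|\leq2^lt$. Hence $|\Delta_l|\leq2^{l+1}t$ and $\|x-Px\|_\infty\leq2t$. Since $\sum_j2^j|s_j|\leq\|x\|_1$,
$$s_l^2=\sum_{j=l}^{n-1}\Delta_j(s_j+s_{j+1})\leq t\sum_{j=0}^{n-1}2^{j+1}\big(|s_j|+|s_{j+1}|\big)\leq3t\|x\|_1 .$$
Therefore $\|Px\|_2^2=\sum_l2^{-l}s_l^2\leq6t\|x\|_1$. Also $\|x-Px\|_2^2=\langle x,x-Px\rangle\leq2t\|x\|_1$, and \eqref{mult} follows. On the other hand, the vector $\xi=P\xi$ with $s_l=1-l/n$ satisfies
\begin{equation}\label{xi}
\|\xi\|_2\geq1,\qquad\|\xi\|_1\leq2^n,\qquad\|\Phi_0\xi\|_2^2=1/n .
\end{equation}

\textbf{Step 3:} Let $\Phi$ be the direct sum of $J=r+1+(2r)^r$ copies of $\Phi_0$, with $0^0=1$, and let $\xi_1,\dots,\xi_J$ be the copies of $\xi$. Summing \eqref{mult} over the blocks shows that it also holds for $G$. By the inequality of arithmetic and geometric means, $\Phi$ has the $(\rho,2/\rho)$-Gram width property.

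Consider a subspace $\ker\Psi$, where $\Psi$ has rank at most $r$. We find $c\in\R^J$ with
$$\sum_jc_j\Psi\xi_j=0,\qquad\|c\|_1\leq3,\qquad\|c\|_2\geq1 .$$
This is trivial if all $\Psi\xi_j$ vanish. Otherwise choose among these vectors a basis of their span with maximal volume. By Cramer's rule, every $\Psi\xi_j$ has coordinates in $[-1,1]$ with respect to this basis. More than $(2r)^r$ indices are not used in the basis, so for two of them all coordinates differ by at most $1/r$. Expanding the difference of these two vectors in the basis gives $c$.

Let $x\in\ker\Psi$ be the normalization of $\sum_jc_j\xi_j$. By \eqref{xi}, $\|\Phi x\|_2^{-2}\geq n\geq\Lambda/2$ and
$$\|x\|_1\leq3\cdot2^n\leq6\cdot2^{\Lambda/2}\leq\frac{12}{\rho\Lambda},$$
where we used $\Lambda\leq2\cdot2^{\Lambda/2}$.
\end{proof}

\begin{remark}
To see that Theorem \ref{thm4} matches Theorem \ref{thm3}, let $\cA$ be the set of $k$-sparse vectors, fix $\kappa<1$, and let $C_0\leq k^{-1/2}$. Apply Theorem \ref{thm4} with $\rho=(1-\kappa)C_0/4$ and $\beta=C_1/4$. By Lemma \ref{lem1}(ii), both models have the $(C_0,C_1)$-guarantee. The vector $x$ satisfies $\|x\|_2>\rho'\|x\|_1$ for every $\rho'<\rho\Lambda/12$, and this range includes any fixed multiple of $C_0$ once $k$ is large. Hence, among bounds that hold for all $N$, the order of $A$ in Theorem \ref{thm3} cannot be improved for any $r$. For $C_0\asymp k^{-1/2}$ and $C_1\asymp k^{1/2}$ this is \eqref{law}.

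The examples can also be made underdetermined. The $(\rho,\alpha)$-robust width property implies the $(\rho,\frac1{\alpha^2\rho})$-Gram width property, because $\|\Phi x\|_2^2\leq\|x\|_1\|Gx\|_\infty$, and the constants $\beta$ at most add under direct sums. So one may take the direct sum with an arbitrarily wide, suitably scaled matrix that has robust width.
\end{remark}

\begin{remark}
The squared column norms of the matrix in Step 3 lie in $[1,3/2]$. By \eqref{mult} and Lemma \ref{lem1}(ii), it has the guarantee with $C_0\asymp j^{-1/2}$ and $C_1\asymp j^{1/2}$ at all sparsity levels $j$ simultaneously, just as the identity matrix does. Nevertheless its robust width constant $\alpha$ is at most $n^{-1/2}$ for every $\rho<2^{-n}$. Thus no family of bounds \eqref{bound} of these orders implies robust width with a dimension-free $\alpha$. A stronger statement, such as (b) of Theorem \ref{thm1}, is needed.
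\end{remark}

\end{document}
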